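# Intrinsically Stable MPC with Given Footsteps: A Short Proof of Recursive Feasibility and Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scianca, De Simone, Lanari and Oriolo established two properties of IS-MPC, a humanoid gait generator based on the Linear Inverted Pendulum, for given footsteps and an exact model. First, if the tail follows the center of the ZMP admissible region, the scheme is recursively feasible once the preview horizon exceeds the control horizon by an explicit logarithmic amount. Second, for tails of bounded speed, recursive feasibility keeps the CoM at a bounded distance from the ZMP. We give a simpler proof of both properties, with the same preview bound. One differentiation shows that the terminal values prescribed at successive iterations lie on a single admissible trajectory of the unstable subsystem, so that any solution can be prolonged. Stability follows from a direct estimate with explicit constants. We work in the continuous-time formulation of the original analysis, and then transfer the result to piecewise-linear ZMP trajectories for control horizons of at least two samples.

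## I. Introduction

A walking humanoid is commonly kept in balance by confining its Zero Moment Point (ZMP) to the support polygon. The motion of the Center of Mass (CoM) is then computed from a simplified model such as the Linear Inverted Pendulum (LIP). Since the LIP has an unstable mode, an admissible ZMP trajectory may be accompanied by a CoM trajectory that runs away from it. Ruling this out is the problem of *internal stability*.

Model Predictive Control (MPC) handles the ZMP constraint explicitly [2], but raises the further question of *recursive feasibility*: does a solvable iteration always lead to another solvable one? For capturability terminal constraints, this was investigated numerically in [3]. Intrinsically Stable MPC (IS-MPC), introduced in [4], uses a stability constraint that involves a conjectured continuation of the ZMP beyond the control horizon, called the *tail*.

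The main theoretical result on IS-MPC is due to Scianca, De Simone, Lanari and Oriolo [1, Props. 5 and 6]. For given footsteps, a centered anticipative tail with enough preview yields recursive feasibility, and this in turn yields internal stability. Their proof first characterizes the feasible states as an interval. It then propagates the bounds over one sample, compares two consecutive tails, and closes with a calculation that is not written out. Stability is obtained by contradiction, comparing exponential orders of growth. The scheme was later extended to perturbed models [5], [6], and a recent overview of feasibility results for walking can be found in [7]. We are not aware of a shorter proof of the result in [1].

This paper starts from the observation that the terminal value imposed on the unstable mode, viewed as a function of time, itself obeys the unstable dynamics. Its input is explicit, and the preview bound of [1] says precisely that this input is admissible. In the setting of [1], with given footsteps and an exact model, we obtain the following:

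1. recursive feasibility for the centered anticipative tail, under the same preview bound, without computing any feasibility region;
2. internal stability of any run that stays feasible, for tails that start in the admissible region and have bounded speed, with an explicit bound on the CoM/ZMP distance;
3. the same conclusions when the ZMP must be continuous and piecewise-linear, provided that the center of the admissible region is also linear between samples and the control horizon spans at least two samples.

Several ingredients are borrowed. Prolonging the previous solution is the standard MPC argument for recursive feasibility [8]. The integral expression of the bounded LIP solution comes from [9], and its reading as a terminal constraint from [1]. Cutting this integral to a finite window, at an exponentially small cost, is the idea of preview-based stable inversion [10]. What we add is identity (11) below, which makes the standard argument applicable, and the direct stability estimate. No result from these works is used without proof.

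Section II sets up the problem, and Sect. III contains the whole proof of the result in [1]. Section IV deals with piecewise-linear trajectories, and Sect. V concludes.

## II. Problem and Approach

As in [1, Sect. VII-B], the footsteps are given and share a common orientation. The sagittal and coronal motions are then decoupled and have the same form, so we treat only the first. The sampling instants are $t_k=k\delta$, $k\ge0$. The control and preview horizons are $T_c=C\delta$ and $T_p=P\delta$, with integers $1\le C\le P$.

### A. Prediction Model

The CoM $x_c$ and the ZMP $x_z$ are related by $\ddot x_c=\eta^2(x_c-x_z)$, with $\eta>0$. In terms of the divergent component of motion $x_u=x_c+\dot x_c/\eta$ [11], this reads

$$\dot x_u=\eta\,(x_u-x_z), \tag{1}$$

$$\dot x_c=\eta\,(x_u-x_c). \tag{2}$$

Solving (1) gives, for $t\le s$,

$$x_u(t)=\eta\int_t^s e^{-\eta(\tau-t)}x_z(\tau)\,d\tau+e^{-\eta(s-t)}x_u(s). \tag{3}$$

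### B. Constraints

The ZMP admissible region is an interval of width $d>0$ and center $m(t)$. The center is continuous and piecewise $C^1$, and $|\dot m|\le v$ for some $v>0$ (right derivatives are taken at corners). The constants $d$ and $v$ are called $d_{z,x}$ and $v^{\max}_{z,x}$ in [1].

A *plan* at $t_k$ is a piecewise-continuous function $x_z$ on $[t_k,t_{k+C})$ that satisfies the ZMP constraint

$$|x_z(t)-m(t)|\le d/2. \tag{4}$$

Let $\tilde x_z$ be the tail, defined on $[t_{k+C},\infty)$. A plan is a *solution* if it satisfies the stability constraint

$$x_u(t_k)=\eta\int_{t_k}^{t_{k+C}}e^{-\eta(\tau-t_k)}x_z\,d\tau+\eta\int_{t_{k+C}}^{\infty}e^{-\eta(\tau-t_k)}\tilde x_z\,d\tau. \tag{5}$$

These are constraints (24) and (25) of [1]. By (3), equation (5) holds if and only if the plan drives $x_u$ to

$$x_u(t_{k+C})=\eta\int_{t_{k+C}}^{\infty}e^{-\eta(\tau-t_{k+C})}\tilde x_z(\tau)\,d\tau. \tag{6}$$

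IS-MPC is *feasible* at $t_k$ if a solution exists. One solution is then applied over $[t_k,t_{k+1})$, and the cost function that selects it plays no role below. The scheme is *recursively feasible* if feasibility at $t_k$ implies feasibility at $t_{k+1}$, whichever solution is applied. It is *internally stable* if $x_c-x_z$ remains bounded.

### C. Tails

Recursive feasibility is proven in [1] for the *centered anticipative tail*, which follows the center of the admissible region until the preview ends and then stops:

$$\tilde x_z(\tau)=m(\min\{\tau,t_{k+P}\}). \tag{7}$$

For stability we allow any tail, possibly depending on the plan, such that

$$|\tilde x_z(\tau)-m(t_{k+C})|\le d/2+\gamma\,(\tau-t_{k+C}),\qquad \tau\ge t_{k+C}, \tag{8}$$

where $\gamma\ge v$ does not depend on $k$. This holds whenever the tail starts in the admissible region and its speed is at most $\gamma$. It therefore covers the truncated, periodic and anticipative tails of [1], under the bound on ZMP velocities assumed there. The tail (7) satisfies (8) with $\gamma=v$.

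## III. IS-MPC: Feasibility and Stability

### A. Recursive Feasibility

**Proposition 1.** *With the tail (7), IS-MPC is recursively feasible if*

$$T_p\ge T_c+\frac1\eta\log\frac{2v}{\eta d}. \tag{9}$$

*Proof.* Let $L=T_p-T_c$. With the tail (7), constraint (6) reads $x_u(t_{k+C})=\xi(t_{k+C})$, where

$$\xi(t)=\eta\int_t^{t+L}e^{-\eta(\tau-t)}m(\tau)\,d\tau+e^{-\eta L}m(t+L) \tag{10}$$

is the same function for every $k$. Differentiation gives $\dot\xi(t)=\eta\,\xi(t)-\eta\,m(t)+e^{-\eta L}\dot m(t+L)$, that is,

$$\dot\xi=\eta\,(\xi-z),\qquad z(t)=m(t)-\frac{e^{-\eta L}}{\eta}\,\dot m(t+L). \tag{11}$$

Thus $\xi$ is a trajectory of (1) with input $z$. This input satisfies (4), because (9) is equivalent to $e^{-\eta L}v/\eta\le d/2$.

Now take the solution applied at $t_k$. Keep its remaining part, on $[t_{k+1},t_{k+C})$, and append $z$ on $[t_{k+C},t_{k+C+1})$. The result is a plan at $t_{k+1}$. Under this plan $x_u$ meets $\xi$ at $t_{k+C}$, and by (11) it then coincides with $\xi$ up to $t_{k+C+1}$. Hence the plan is a solution at $t_{k+1}$. ∎

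Two comments complete the picture.

- The step from $t_k$ to $t_{k+1}$ uses the bound on $\dot m$ only over $[t_{k+P},t_{k+P+1})$. As in [1], it is enough that $v$ bounds the velocity entering the preview.
- Condition (9) is also necessary if $\dot m=v$ throughout one such interval. Indeed, if (9) fails, then $z<m-d/2$ on $[t_{k+C},t_{k+C+1})$. Choose $x_u(t_k)$ so that the lower edge $m-d/2$ is a solution, and apply it. The input built in the proof still reaches $\xi(t_{k+C+1})$. Every plan at $t_{k+1}$ is at least as large as this input, and strictly larger on the last interval. By (3), none of them is a solution.

### B. Recursive Feasibility Implies Stability

**Proposition 2.** *Suppose that the tails satisfy (8) and that IS-MPC is feasible at every $t_k$. Then it is internally stable, and for all $t\ge0$*

$$|x_c(t)-x_z(t)|\le d+\frac{2\gamma}{\eta}+e^{-\eta t}\,|x_c(0)-m(0)|. \tag{12}$$

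*Proof.* Let $t\in[t_k,t_{k+1})$, and let $p$ be the solution applied at $t_k$ followed by its tail. By (3) and (6),

$$x_u(t)=\eta\int_t^\infty e^{-\eta(\tau-t)}p(\tau)\,d\tau.$$

By (4), (8) and $|\dot m|\le\gamma$, we have $|p(\tau)-m(t)|\le d/2+\gamma(\tau-t)$ for all $\tau\ge t$. The weight $\eta e^{-\eta s}$ on $s\ge0$ has mass $1$ and mean $1/\eta$, so

$$|x_u(t)-m(t)|\le d/2+\gamma/\eta.$$

By (2), the variable $y=x_c-m$ obeys

$$\dot y=-\eta y+\eta\,(x_u-m)-\dot m,$$

where the forcing term is at most $\eta d/2+2\gamma$ in magnitude. Hence $|y(t)|\le e^{-\eta t}|y(0)|+d/2+2\gamma/\eta$. Adding (4) gives (12). ∎

If each solution and its tail form a continuous curve of speed at most $\gamma$, the same proof runs with $m$ replaced by the executed ZMP and $d=0$. In that form it does not refer to the footsteps, and so it also applies when they are decision variables.

### C. Wrapping Up

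Propositions 1 and 2 are Propositions 5 and 6 of [1], and (9) is condition (28) there. Together they show that *if IS-MPC uses the tail (7), satisfies (9) and is feasible at $t_0$, then it is feasible forever and (12) holds with $\gamma=v$.*

Neither proof uses the order of the real line. For given footsteps with varying orientation, one may therefore read all positions as planar vectors with the Euclidean norm, and replace (4) by membership in the rotating admissible rectangle. Proposition 1 then holds with $d$ equal to the shorter side, since $z$ stays in the inscribed disc. Proposition 2 holds with $d$ equal to the diagonal.

## IV. IS-MPC: Piecewise-Linear ZMP

The continuous-time formulation does not tie a plan to the current ZMP position, whereas the implemented algorithm does. This section goes beyond the analysis in [1] by adding that requirement, again for a single coordinate.

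Assume that $m$ is affine on each sampling interval. Call a plan *sampled* if it is continuous, is affine on each sampling interval, and starts from the current ZMP position. Sampled plans are plans, so Proposition 2 applies to them unchanged. For feasibility, we only need to remove one jump.

**Proposition 3.** *Let $m$ be affine on each sampling interval, let $C\ge2$, and use constraint (5) with the tail (7). Under (9), IS-MPC restricted to sampled plans is recursively feasible. The same is true if plans must also end at the center $m(t_{k+C})$.*

*Proof.* Starting from a sampled solution at $t_k$, build the solution at $t_{k+1}$ as in Proposition 1, and consider its offset $x_z-m$. Up to $t_{k+C}$ the offset is continuous and affine between samples, with final value $a$. On the last interval it is a constant $b$, because $L$ is a multiple of $\delta$. Both $|a|$ and $|b|$ are at most $d/2$.

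Keep the offsets at $t_{k+1},\dots,t_{k+C-1}$, assign new offsets $h$ at $t_{k+C}$ and $h'$ at $t_{k+C+1}$, and interpolate linearly. Since $C\ge2$, the initial value is unchanged.

Let $w_-,w_+>0$ be the integrals of $\eta e^{-\eta(\tau-t_{k+1})}$ against the rising and falling halves of the unit hat function on $[t_{k+C-1},t_{k+C+1}]$. The rising half of the next hat has weight $qw_-$, where $q=e^{-\eta\delta}<1$. The stability constraint at $t_{k+1}$ is therefore preserved if

$$(w_-+w_+)\,h+qw_-h'=w_-a+(w_++qw_-)\,b.$$

This holds for

$$h'=b,\qquad h=\frac{w_-a+w_+b}{w_-+w_+}.$$

If plans must end at the center, then $a=0$, and we take instead

$$h'=0,\qquad h=\frac{w_++qw_-}{w_++w_-}\,b.$$

In both cases $|h|,|h'|\le d/2$. Thus (4) holds at the samples, and hence between them. ∎

Neither the lower bound on $C$ nor the centering of the tail can be dropped.

- Let $C=1$ and $m\equiv0$, with the end of the plan free. From $t_1$ on, $x_u$ vanishes at the samples, and (5) forces $x_z(t_{k+1})=-\rho\,x_z(t_k)$ with $\rho=w_+/(qw_-)$. Since the exponential weight is decreasing, $\rho>1$. Feasibility is eventually lost unless $x_z(t_1)=0$.
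- The tail must be centered in *position*, as the proof in [1] also assumes. Suppose that only its velocity is prescribed and is integrated from a free end of the plan, as in a literal reading of [1, eq. (18)]. Let $m$ vanish up to $T_p$ and then decrease, and start at rest with $x_c=x_z=d/2$. At $t_0$ the constant plan is a solution, and it leaves the state unchanged. At $t_1$, every plan followed by its tail is at most $d/2$, and is strictly smaller after $T_p$. Thus (5) cannot hold, however long the preview is. Requiring plans to end at the center makes the position and velocity forms of the tail coincide, and Proposition 3 then applies.

## V. Conclusions

For given footsteps and an exact LIP model, the feasibility and stability result of [1] reduces to two elementary facts. With the centered anticipative tail, the terminal values lie on one trajectory of the unstable subsystem, which is admissible under the preview bound (9). With any tail satisfying (8), the stability constraint keeps the divergent component near the admissible region, and the CoM follows it through a stable filter. Recursive feasibility under disturbances or footstep adaptation is not addressed here.
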